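\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\curv}{curv}

\begin{document}

\title{Sharp curvature conditions for local convergence of the proximal algorithm for weakly convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
Sousa Junior, Meireles, Lima and Silva proved that the proximal point algorithm for a weakly convex function converges near a stationary point around which the Moreau envelope is convex. We allow the envelope to have negative curvature, bounded by a modulus $\omega$ of the norm of its gradient, and we determine all the moduli for which local convergence persists. In finite dimension $n\geq2$, the necessary and sufficient condition is $\omega(s)=O(s)$, and the iterates then have finite length. In an infinite-dimensional Hilbert space, the necessary and sufficient condition for weak convergence is $\int_0^1\omega(s)^2s^{-3}\,ds<\infty$. The same integral decides whether the radius of stability in $\R^n$ can be chosen independently of $n$. On the real line the threshold is Osgood's condition. The results allow nonconvex sets of minimizers and need no Kurdyka--{\L}ojasiewicz inequality. Under each of the first two conditions we also obtain the complexity bound $\mathcal{O}(\epsilon^{-1})$ of the convex case.

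\section{Introduction}

The proximal point algorithm of Martinet \cite{Martinet} and Rockafellar \cite{Rockafellar1976} converges weakly for every closed convex function that has a minimizer. A local theory without monotonicity was developed by Pennanen \cite{Pennanen} and by Iusem, Pennanen and Svaiter \cite{IPS}. Its counterpart for weakly convex functions on $\R^n$ is the main theorem of Sousa Junior, Meireles, Lima and Silva \cite[Theorem 4.1]{Source}. It states that if the Moreau envelope $e_\gamma f$ is convex on a ball around a stationary point $\bar x$, then the iterates started close to $\bar x$ converge to a minimizer of $f$ on a ball around $\bar x$.

This hypothesis is now well understood. Khanh, Mordukhovich and Phat \cite{KMP} showed that, for prox-regular and prox-bounded functions, local convexity of the envelopes is equivalent to variational convexity. Under variational convexity, Rockafellar \cite{Rockafellar2019,Rockafellar2021} established local convergence, also for inexact steps. The hypothesis is restrictive, since it forces the set of minimizers to be locally convex. For instance, it holds for the function $\max\{2-x^2,x^2\}$ considered in \cite{Source}, but it fails at every minimizer of $\max\{2-\|x\|^2,\|x\|^2\}$ in dimension two or more. Other convergence theorems rest on assumptions of a different kind, which are not comparable with ours. Among them are the Kurdyka--{\L}ojasiewicz inequality \cite{AttouchBolte,KMPT} and star-shaped variants of convexity or monotonicity \cite{BLY,KhademiLara}.

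Our objective is to find out how much convexity of the envelope is really needed. We replace the condition $\nabla^2e_\gamma f\succeq0$ by
\begin{equation}\label{intro}
\nabla^2e_\gamma f(x)\succeq-\omega(\|\nabla e_\gamma f(x)\|)\,I\quad\mbox{for $x$ near $\bar x$},
\end{equation}
where $\omega$ is continuous and nondecreasing, $\omega(0)=0$, and the Hessian is understood in a generalized sense. The hypothesis of \cite{Source} is the case $\omega=0$. We prove that \eqref{intro} guarantees local weak convergence in a Hilbert space $H$ \emph{if and only if} $\omega$ satisfies the corresponding condition in the following table.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
dimension of $H$ & condition on $\omega$ & case $\omega(s)=s|\log s|^a$ near $0$\\ \hline
$1$ & $\int_0^1ds/\omega(s)=\infty$ & $a\leq1$\\
$2\leq n<\infty$ & $\omega(s)=O(s)$ & $a\leq0$\\
$\infty$ & $\int_0^1\omega(s)^2s^{-3}\,ds<\infty$ & $a<-1/2$
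\end{tabular}
\end{center}
To our knowledge these characterizations are new. The second row covers every composition of a Lipschitz convex function with a submersion whose Jacobian is Lipschitz, and in particular the example above.

The first step of the analysis turns the pointwise bound \eqref{intro} into a subgradient inequality on a fixed ball, with an error controlled by the norm of the subgradient at the base point only. Inequalities with errors that depend on the subgradient are familiar from $(p,q)$-convex and primal lower nice functions \cite{DMT,MarcellinThibault}. The main difficulty is then to sum these errors along the iterates. For the dimension-free result, we combine a dyadic estimate with the energy used by G\"uler \cite{Guler} in the convex case. In finite dimension, we adapt the width argument for self-contracted curves \cite{ManselliPucci,DDDL}, in the form given by Daniilidis, Deville and Durand-Cartagena \cite{DDD}. Our planar counterexample is a variant of the classical spiral valley, see \cite{AMA}. The counterexample in $\ell^2$ uses coordinates that act on separated time scales, an idea found in Baillon's example \cite{Baillon}.

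We also study complexity. The bound obtained in \cite[Theorem 4.2]{Source} for reaching $\|x^{k+1}-x^k\|\leq\epsilon$ is $\mathcal{O}(\epsilon^{-2})$. Under our weaker hypothesis we obtain $\mathcal{O}(\epsilon^{-1})$, which is the order known for convex functions \cite{Guler}.

Section \ref{section2} fixes the notation and recalls the basic facts. Section \ref{section3} contains the subgradient inequality and shows that proximal points exist in the ball where it holds. The convergence and complexity theorems are proved in Section \ref{section4}. Section \ref{section5} gives the counterexamples and completes the classification, and Section \ref{section6} concludes.

\section{Preliminaries}\label{section2}

\subsection{Basic notation and weak convexity}

Throughout, $H\neq\{0\}$ is a real Hilbert space, and $B(x,\delta)$ and $B[x,\delta]$ are its open and closed balls. Given $\rho>0$, we call $f:H\to\R\cup\{+\infty\}$ \emph{$\rho$-weakly convex} if $\xi:=f+\frac\rho2\|\cdot\|^2$ is proper, lower semicontinuous and convex. Its subdifferential is $\partial f=\partial\xi-\rho I$, so that $v\in\partial f(x)$ if and only if $f(x)<\infty$ and
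\begin{equation}\label{weak}
f(y)\geq f(x)+\langle v,y-x\rangle-\frac\rho2\|y-x\|^2\quad\forall y\in H.
\end{equation}
A point $\bar x$ is \emph{stationary} if $0\in\partial f(\bar x)$. The \emph{Moreau envelope} and the \emph{proximal operator} are
$$
e_\lambda f(x):=\min_y\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\},\qquad
P_\lambda f(x):=\operatorname*{argmin}_y\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}.
$$

\begin{proposition}\label{basic}
Let $f$ be $\rho$-weakly convex and $0<\lambda<1/\rho$. Then $P_\lambda f=(I+\lambda\partial f)^{-1}$ is single-valued on $H$, monotone, and Lipschitz with constant $1/(1-\lambda\rho)$. The envelope is Fr\'echet differentiable, with Lipschitz gradient
$$
\nabla e_\lambda f(x)=\lambda^{-1}(x-P_\lambda f(x))\in\partial f(P_\lambda f(x)).
$$
The functions $f$ and $e_\lambda f$ have the same stationary points and take the same values there.
\end{proposition}

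\begin{proof}
Put $\mu=\lambda/(1-\lambda\rho)$ and $x'=x/(1-\lambda\rho)$. Completing the square shows that $P_\lambda f(x)=P_\mu\xi(x')$ and that $e_\lambda f(x)-e_\mu\xi(x')$ is a constant multiple of $\|x\|^2$. The assertions thus reduce to the convex case, for which see \cite[Chapters 12 and 16]{BC}.
\end{proof}

\subsection{Moduli and lower curvature}

\begin{definition}
A \emph{modulus} is a bounded, continuous, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.
\end{definition}

Only the behavior near $0$ will matter, so boundedness is just a normalization. We consider a linear condition and a square Dini condition:
\begin{align}
&\omega(s)\leq\kappa s\quad\mbox{for some $\kappa>0$ and all $s\geq0$},\tag{L}\label{L}\\
&\int_0^1\frac{\omega(s)^2}{s^3}\,ds<\infty.\tag{D}\label{D}
\end{align}
Since $\omega(s)^2/(2s^2)\leq\int_s^\infty\omega(t)^2t^{-3}\,dt$, condition \eqref{D} implies \eqref{L}.

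\begin{definition}
If $g$ has a Lipschitz gradient near $x$, its \emph{lower curvature} at $x$ is
$$
\curv g(x):=\liminf_{y,z\to x,\ y\neq z}\frac{\langle\nabla g(y)-\nabla g(z),y-z\rangle}{\|y-z\|^2}.
$$
\end{definition}

This quantity is superadditive in $g$, and it is nonnegative if $g$ is convex near $x$. For $g$ of class $C^2$, it is the largest $c$ such that $\nabla^2g(x)\succeq cI$. Lower curvature bounds pass from a function to its envelope as follows.

\begin{lemma}\label{transfer}
Let $f$ be $\rho$-weakly convex and $0<\gamma\leq1/(2\rho)$. For $z_1,z_2\in H$, put $x_i=P_\gamma f(z_i)$ and $v_i=\nabla e_\gamma f(z_i)$. If $m\geq0$ and $\langle v_1-v_2,x_1-x_2\rangle\geq-m\|x_1-x_2\|^2$, then
$$
\langle v_1-v_2,z_1-z_2\rangle\geq-4m\|z_1-z_2\|^2.
$$
In particular, if $f$ is $C^2$ and $\nabla^2f\succeq-\frac14\omega(\|\nabla f\|)I$ on $H$, then $\curv e_\gamma f\geq-\omega(\|\nabla e_\gamma f\|)$ on $H$.
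\end{lemma}

\begin{proof}
Use $z_i=x_i+\gamma v_i$ and $\|x_1-x_2\|\leq2\|z_1-z_2\|$. For the last assertion, let $z_1,z_2\to z$ and note that $\nabla e_\gamma f(z)=\nabla f(P_\gamma f(z))$.
\end{proof}

\section{The existence result}\label{section3}

In this section and the next, $f$ is $\rho$-weakly convex on $H$, the point $\bar x$ is stationary, and the following assumption holds for a modulus $\omega$ that satisfies \eqref{L}.
\begin{description}
\item[\sc Assumption A$(\omega)$:] There are $\gamma\in(0,1/\rho)$ and $\delta>0$ such that
$$
\curv e_\gamma f(x)\geq-\omega(\|\nabla e_\gamma f(x)\|)\quad\forall x\in B(\bar x,\delta).
$$
\end{description}
We write $e=e_\gamma f$ and set
\begin{equation}\label{constants}
R:=\min\Big\{\delta,\frac1{8\kappa}\Big\},\quad r:=\frac R3,\quad K:=2\kappa+\frac{\rho\gamma}r,\quad
\psi(s):=\begin{cases}\omega(2s),&s\leq r/\gamma,\\ \omega(2s)+\rho,&s>r/\gamma.\end{cases}
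\end{equation}
The function $\psi$ is bounded and nondecreasing, and $\psi(s)\leq Ks$ for all $s\geq0$.

Integrating Assumption A$(\omega)$ along a segment gives an error that involves the gradient on the whole segment. We need an error that involves it at one end only, and we obtain it from a connectedness argument of the kind used in global inversion theorems.

\begin{lemma}\label{global}
For all $z,w\in B(\bar x,R)$,
$$
e(w)\geq e(z)+\langle\nabla e(z),w-z\rangle-\frac12\,\omega(2\|\nabla e(z)\|)\,\|w-z\|^2.
$$
\end{lemma}

\begin{proof}
Put $U=B(\bar x,R)$ and $v=\nabla e(z)$. Take any $a>\omega(2\|v\|)$, and then $\eta>0$ such that $a>\omega(2\|v\|+2\eta)$. Let $\theta:[0,R^2/2)\to[0,\infty)$ be a smooth convex nondecreasing function that vanishes near $\|z-\bar x\|^2/2$ and $\|w-\bar x\|^2/2$ and tends to $+\infty$ at $R^2/2$. Define
$$
G(y):=e(y)-\langle v,y-z\rangle+\frac a2\|y-z\|^2+\theta\big(\|y-\bar x\|^2/2\big),\quad y\in U.
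$$
Then $\nabla G(z)=0$. It suffices to prove that $G(z)\leq G(w)$, since we can then let $a\downarrow\omega(2\|v\|)$.

We first claim that, with $c:=\min\{a-\omega(2\|v\|+2\eta),\,a/2\}>0$,
\begin{equation}\label{claim}
\|\nabla G(y)\|\leq\eta\quad\Longrightarrow\quad\curv G(y)\geq c.
\end{equation}
Indeed, put $m=a+\theta'(\|y-\bar x\|^2/2)\geq a$. Then $\curv G(y)\geq m-\omega(\|\nabla e(y)\|)$. If $\|\nabla G(y)\|\leq\eta$, then $\|\nabla e(y)\|\leq\|v\|+\eta+2Rm$. Since $4\kappa R\leq1/2$, we get
$$
\omega(\|\nabla e(y)\|)\leq\max\{\omega(2\|v\|+2\eta),\,\omega(4Rm)\}\leq\max\{\omega(2\|v\|+2\eta),\,m/2\},
$$
and \eqref{claim} follows.

Now consider the flow $\dot y=-\nabla G(y)$. The function $G$ is bounded below. Each of its sublevel sets lies in a ball $B[\bar x,R']$ with $R'<R$, and $\nabla G$ is Lipschitz on every such ball. Hence trajectories exist for all $t\geq0$ and depend continuously on the initial point. Along a trajectory, $\phi(t):=\|\nabla G(y(t))\|^2$ is integrable, so $\phi(t_0)<\eta^2$ for some $t_0$. As $h\downarrow0$,
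$$
\phi(t+h)-\phi(t)=-\frac2h\big\langle\nabla G(y(t+h))-\nabla G(y(t)),\,y(t+h)-y(t)\big\rangle+O(h^2).
$$
By \eqref{claim}, the upper right derivative of $\phi$ is at most $-2c\phi$ whenever $\phi\leq\eta^2$. Thus $\phi$ decays exponentially after $t_0$. The trajectory therefore has finite length and converges to a critical point of $G$ in $U$.

If $p$ is a critical point, \eqref{claim} gives $\langle\nabla G(y),y-p\rangle\geq\frac c2\|y-p\|^2$ on a ball around $p$, so $p$ attracts that ball. The basins of attraction of the critical points are thus open. They are pairwise disjoint and cover the connected set $U$, so $z$ is the only critical point. In particular, the trajectory starting at $w$ converges to $z$, and $G(z)\leq G(w)$.
\end{proof}

We can now return to $f$ and locate its proximal points, for every parameter below $1/\rho$.

\begin{lemma}\label{mainlemma}
The following statements hold.
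\begin{description}
\item[\rm(i)] For all $x,y\in B[\bar x,r]$ and $v\in\partial f(x)$,
\begin{equation}\label{subgradient}
f(y)\geq f(x)+\langle v,y-x\rangle-\frac12\psi(\|v\|)\|y-x\|^2.
\end{equation}
In particular, $f^*:=f(\bar x)$ is the minimum of $f$ on $B[\bar x,r]$.
\item[\rm(ii)] Let $x\in B(\bar x,r/2)$, $0<\lambda<1/\rho$, $p=P_\lambda f(x)$ and $\alpha=\lambda\psi(\|x-p\|/\lambda)$. Then $\|p-x\|\leq\|x-\bar x\|$, so that $p\in B(\bar x,r)$, and for all $y\in B[\bar x,r]$,
\begin{equation}\label{fejer}
(1-\alpha)\|p-y\|^2+\|x-p\|^2\leq\|x-y\|^2+2\lambda\big(f(y)-f(p)\big).
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
If $\|v\|>r/\gamma$, then \eqref{subgradient} follows from \eqref{weak}. Otherwise the points $z=x+\gamma v$ and $w=y+\gamma v$ belong to $B(\bar x,R)$. By Proposition \ref{basic}, $P_\gamma f(z)=x$. Hence $\nabla e(z)=v$ and $e(z)=f(x)+\gamma\|v\|^2/2$, while $e(w)\leq f(y)+\gamma\|v\|^2/2$. Lemma \ref{global} now gives \eqref{subgradient}. Taking $(x,v)=(\bar x,0)$ completes the proof of (i).

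For (ii), the function $\Phi=f+\frac1{2\lambda}\|\cdot-x\|^2$ is lower semicontinuous and strongly convex, so it has a minimizer $q$ on $B[\bar x,r]$. From $\Phi(q)\leq\Phi(\bar x)$ and $f(q)\geq f(\bar x)$ we obtain $\|q-x\|\leq\|\bar x-x\|$. Thus $q$ is interior to the ball, and $q=p$ by convexity. Finally, apply \eqref{subgradient} at $p$ with $v=(x-p)/\lambda$, multiply by $2\lambda$, and use
$$
2\langle x-p,y-p\rangle=\|x-p\|^2+\|y-p\|^2-\|x-y\|^2.
$$
This yields \eqref{fejer}.
\end{proof}

\section{The algorithm and convergence analysis}\label{section4}

We treat two cases in parallel. They differ in the choice of the initial radius $\beta$.
\begin{description}
\item[\sc Case I:] $H$ is arbitrary and \eqref{D} holds. We set
$$
Q:=\sum_{j\in\mathbb Z}4^{-j}\psi(2^j)^2,\qquad\beta:=\min\Big\{\frac r4,\frac1{6K},\frac1{16\sqrt Q}\Big\}.
$$
\item[\sc Case II:] $H=\R^n$ and \eqref{L} holds. We set
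$$
\tau:=\frac1{\sqrt{2n+2}},\qquad C_n:=\frac3\tau\Big(1+\frac4\tau\Big)^n,\qquad\beta:=\min\Big\{\frac r4,\frac{\tau^2}{3KC_n}\Big\}.
$$
\end{description}
In Case I the number $Q$ is finite, because $\psi$ is bounded and $\int_s^{2s}\omega(t)^2t^{-3}\,dt\geq\frac38\omega(s)^2/s^2$. In both cases $\beta\leq1/(6K)$.

\medskip
\hrule\smallskip
\noindent{\bf Algorithm 1}
\smallskip\hrule
\begin{description}
\item[\sc Initialization:] Take $x^0\in B[\bar x,\beta]$ and parameters $\lambda_k\in(0,1/\rho)$ with $\sum_k\lambda_k=\infty$.
\item[\sc Iterative step:] Given $x^k$, set $x^{k+1}=P_{\lambda_k}f(x^k)$.
\end{description}
\hrule\medskip

The two-stage iteration of \cite{Source} generates exactly these proximal points, as shown in \cite[Proposition 4.1]{Source}. Its parameters are bounded away from zero, which we do not require. We use the notation
$$
t_k:=\sum_{i<k}\lambda_i,\quad D_k:=\|x^k-\bar x\|,\quad d_k:=\|x^{k+1}-x^k\|,\quad s_k:=\frac{d_k}{\lambda_k},\quad\alpha_k:=\lambda_k\psi(s_k).
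$$
Thus $s_k$ is the norm of a subgradient at $x^{k+1}$, and $\alpha_k\leq Kd_k$. By the definition of the proximal operator,
\begin{equation}\label{descent}
f(x^{k+1})+\frac12\lambda_ks_k^2\leq f(x^k).
\end{equation}

In view of \eqref{fejer}, we have to bound $\sum_k\alpha_k$. We prepare one lemma for each case.

\begin{lemma}\label{dyadic}
In Case I, for every $N\geq0$,
$$
\sum_{k=0}^N\alpha_k\leq\Big(8Q\sum_{k=0}^N\lambda_kt_{k+1}s_k^2\Big)^{1/2}.
$$
\end{lemma}

\begin{proof}
For $A>0$, define $g(t):=\sum_{j\in\mathbb Z}\max\{A\psi(2^j)-4^{j-1}t,\,0\}$. This function is nonincreasing, and $\int_0^\infty g(t)\,dt=2A^2Q$. If $2^{j-1}<s\leq2^j$, then $A\psi(s)-ts^2\leq A\psi(2^j)-4^{j-1}t$. Hence $A\psi(s)-ts^2\leq g(t)$ for all $s\geq0$ and $t>0$, and
$$
A\sum_{k=0}^N\alpha_k-\sum_{k=0}^N\lambda_kt_{k+1}s_k^2\leq\sum_{k=0}^N(t_{k+1}-t_k)\,g(t_{k+1})\leq2A^2Q.
$$
Divide by $A$ and optimize over $A$.
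\end{proof}

The next lemma ends with the argument of \cite[Lemma 3.1 and Theorem 3.5]{DDD}. The angle bound that this argument needs is not part of our hypothesis, and we obtain it by induction from the length bound itself.

\begin{lemma}\label{length}
Let $\{y^0,\dots,y^N\}\subset\R^n$ have diameter at most $\tau^2/(KC_n)$, and put $l_k=\|y^{k+1}-y^k\|$. Suppose that
\begin{equation}\label{almost}
(1-Kl_k)\|y^{k+1}-y^m\|^2+l_k^2\leq\|y^k-y^m\|^2,\quad0\leq k<m\leq N.
\end{equation}
Then $\sum_{k<N}l_k\leq C_n\|y^0-y^N\|$.
\end{lemma}

\begin{proof}
We argue by induction on $N$, the case $N=1$ being clear. Let $0\leq i<j<m\leq N$, and put $a=\|y^i-y^j\|$, $b=\|y^i-y^m\|$ and $c=\|y^j-y^m\|$. The induction hypothesis applies to $y^i,\dots,y^j$ and gives $K\sum_{k=i}^{j-1}l_k\leq KC_na\leq\tau^2\leq1/4$. Iterating \eqref{almost}, we obtain $(1-KC_na)c^2\leq b^2$, and therefore
\begin{equation}\label{triangle}
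c^2\leq(1+2KC_na)b^2\leq2b^2.
\end{equation}
Consequently,
\begin{equation}\label{angle}
\langle y^i-y^j,y^i-y^m\rangle=\tfrac12(a^2+b^2-c^2)\geq-KC_nab^2\geq-\tau^2ab.
\end{equation}

Fix $k<N$ with $l_k>0$. By \eqref{almost}, $\|y^k-y^m\|\geq l_k$ for all $m>k$. Let $p$ be the point of least norm in the convex hull of the unit vectors $u_m=(y^k-y^m)/\|y^k-y^m\|$, $m>k$. By Carath\'eodory's theorem, $p$ is a convex combination of at most $n+1$ of them. So \eqref{angle} gives $\|p\|^2\geq\frac1{n+1}-\tau^2=\tau^2$. By minimality, $\langle p/\|p\|,u_m\rangle\geq\|p\|\geq\tau$ for all $m>k$.

Let $\mathcal N$ be a $(\tau/2)$-net of the unit sphere with at most $(1+4/\tau)^n$ points, which exists by the usual volume comparison. By the previous paragraph, some $\nu\in\mathcal N$ satisfies $\langle\nu,y^k-y^m\rangle\geq\tau l_k/2$ for all $m>k$. The numbers
$$
h_k:=\sum_{\nu\in\mathcal N}\ \max_{k\leq m\leq N}\langle\nu,y^m-y^N\rangle
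$$
thus satisfy $h_k-h_{k+1}\geq\tau l_k/2$, and this is also true when $l_k=0$. Finally, $h_N=0$, and \eqref{triangle} with $i=0$ and $m=N$ gives $h_0\leq\sqrt2\,|\mathcal N|\,\|y^0-y^N\|$. Summing over $k$ completes the induction.
\end{proof}

We now show that the iterates never leave the region where Lemma \ref{mainlemma} applies.

\begin{proposition}\label{stable}
In both cases, $\sum_k\alpha_k\leq1/4$, and for every $N\geq1$ we have $x^N\in B(\bar x,r/2)$ and
\begin{equation}\label{energy}
D_N^2+2t_N\big(f(x^N)-f^*\big)+\sum_{k<N}\lambda_kt_{k+1}s_k^2\leq2D_0^2.
\end{equation}
In Case II, moreover, $\sum_kd_k\leq3C_nD_0$.
\end{proposition}

\begin{proof}
We prove by induction on $N$ that $\sum_{k<N}\alpha_k\leq1/4$ and that $D_k\leq\sqrt2D_0$ for $k\leq N$. The other assertions are obtained along the way. The claim is trivial for $N=0$, so assume it for some $N$.

Since $\sqrt2D_0<r/2$, Lemma \ref{mainlemma}(ii) applies to $x^0,\dots,x^N$. In particular,
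$$
\alpha_N\leq Kd_N\leq KD_N\leq\sqrt2K\beta\leq1/4,
$$
so $\sum_{k\leq N}\alpha_k\leq1/2$. Put $F_k=f(x^k)-f^*$. For $k\leq N$ we have $F_{k+1}\geq0$, and \eqref{fejer} with $y=\bar x$ reads
\begin{equation}\label{step}
(1-\alpha_k)D_{k+1}^2+\lambda_k^2s_k^2+2\lambda_kF_{k+1}\leq D_k^2.
\end{equation}
As $\prod_{k\leq N}(1-\alpha_k)\geq1/2$, it follows that $D_{N+1}^2\leq2D_0^2$.

Let $E_0=D_0^2$ and $E_k=D_k^2+2t_kF_k$ for $k\geq1$. Combining \eqref{step} with \eqref{descent}, we get
$$
E_{k+1}-E_k\leq\alpha_kD_{k+1}^2-\lambda_k^2s_k^2-t_k\lambda_ks_k^2\leq2\alpha_kD_0^2-\lambda_kt_{k+1}s_k^2,\quad k\leq N.
$$
Summation gives \eqref{energy} with $N+1$ in place of $N$.

It remains to lower the bound on $\sum_{k\leq N}\alpha_k$ from $1/2$ to $1/4$. In Case I, Lemma \ref{dyadic} and \eqref{energy} give $\sum_{k\leq N}\alpha_k\leq4\sqrt Q\,D_0\leq1/4$. In Case II, the set $\{x^0,\dots,x^{N+1}\}$ has diameter at most $3D_0\leq\tau^2/(KC_n)$. These points satisfy \eqref{almost}, by \eqref{fejer} with $y=x^m$, because $f(x^m)\leq f(x^{k+1})$ for $m>k$. Lemma \ref{length} yields $\sum_{k\leq N}d_k\leq3C_nD_0$, and hence $\sum_{k\leq N}\alpha_k\leq3KC_nD_0\leq\tau^2\leq1/4$.
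\end{proof}

Here is the convergence theorem.

\begin{theorem}\label{maintheorem}
Let $f$ be $\rho$-weakly convex and let Assumption A$(\omega)$ hold at a stationary point $\bar x$. Suppose that \eqref{D} holds (Case I), or that $H=\R^n$ and \eqref{L} holds (Case II). Then every sequence generated by Algorithm 1 converges weakly to a point $x^*\in B(\bar x,r/2)$ with $f(x^*)=f^*=\min_{B[\bar x,r]}f$. For all $k\geq1$,
$$
\|x^k-\bar x\|\leq\sqrt2\,\|x^0-\bar x\|,\qquad0\leq f(x^k)-f^*\leq\frac{\|x^0-\bar x\|^2}{\lambda_0+\dots+\lambda_{k-1}}.
$$
In Case I, the radius $\beta$ does not depend on $H$. In Case II, $\sum_k\|x^{k+1}-x^k\|\leq3C_n\|x^0-\bar x\|$.
\end{theorem}

\begin{proof}
The estimates follow from Proposition \ref{stable}, and they imply $f(x^k)\to f^*$. In Case II the sequence has finite length, so it converges to some $x^*$, and $f(x^*)=f^*$ by lower semicontinuity.

Consider Case I, and let $S$ be the set of minimizers of $f$ on $B[\bar x,r]$. For $y\in S$, inequality \eqref{fejer} shows that $\|x^k-y\|^2\prod_{i<k}(1-\alpha_i)$ is nonincreasing in $k$. The products have a positive limit, so $\|x^k-y\|$ converges. By Opial's lemma \cite[Lemma 2.47]{BC}, weak convergence to a point of $S$ follows once we know that every weak sequential cluster point $x^*$ lies in $S$. This requires an argument, because $f$ need not be weakly lower semicontinuous.

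We have $\|x^*-\bar x\|\leq\sqrt2D_0<r/2$. Let $0<\varepsilon<r/2$ and $\Phi=f+\frac\varepsilon2\|\cdot-x^*\|^2$. By Ekeland's variational principle \cite{Ekeland}, there is $p=p_\varepsilon\in B[\bar x,r]$ with $\Phi(p)\leq\Phi(\bar x)$ that minimizes $\Phi+\varepsilon^2\|\cdot-p\|$ on this ball. Since $f(p)\geq f^*$,
$$
\|p-x^*\|\leq\|\bar x-x^*\|<r/2,\qquad f(p)\leq f^*+\varepsilon r^2.
$$
Thus $p$ is interior to the ball, and it minimizes the convex function $\Phi+\varepsilon^2\|\cdot-p\|+\frac\rho2\|\cdot-p\|^2$ on $H$. The convex sum rule provides $v\in\partial f(p)$ with $\|v-\varepsilon(x^*-p)\|\leq\varepsilon^2$. In particular, $\|v\|\leq\varepsilon r$. By \eqref{subgradient},
$$
f(x^k)\geq f^*+\langle v,x^k-p\rangle-2r^2\psi(\varepsilon r).
$$
Passing to the limit along a subsequence that converges weakly to $x^*$, and dividing by $\varepsilon$, we obtain
$$
\|x^*-p_\varepsilon\|^2\leq\varepsilon r+2r^2\,\frac{\psi(\varepsilon r)}\varepsilon.
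$$
Since $Q<\infty$ and $\psi$ is nondecreasing, $\psi(s)/s\to0$ as $s\downarrow0$. Hence $p_\varepsilon\to x^*$ in norm as $\varepsilon\downarrow0$, and $f(x^*)\leq\liminf_{\varepsilon\downarrow0}f(p_\varepsilon)\leq f^*$. So $x^*\in S$.
\end{proof}

We next comment on the scope of Assumption A$(\omega)$.

\begin{remark}
If $e_\gamma f$ is convex on $B[\bar x,\delta]$ for a single $\gamma<1/\rho$, then the assumption holds with $\omega=0$. Taking $\kappa=1/(8\delta)$ gives $r=\delta/3$, $K\leq13/(4\delta)$ and $Q\leq12/\delta^2$, so Case I applies with $\beta\geq\delta/56$. Theorem \ref{maintheorem} therefore contains \cite[Theorem 4.1]{Source}, apart from the numerical size of the initial ball, which we have not tried to optimize.
\end{remark}

\begin{example}\label{composite}
Let $f=h\circ c$, where $h:\R^m\to\R$ is convex and Lipschitz and $c:\R^n\to\R^m$ has an $L$-Lipschitz Jacobian. Then $f$ is weakly convex and $\partial f(x)=c'(x)^T\partial h(c(x))$, see \cite{DP}. Suppose that $c'(\bar x)$ is surjective at a stationary point $\bar x$. There is then $\nu>0$ such that $\|c'(x)^Tw\|\geq\nu\|w\|$ for all $w$ and all $x$ near $\bar x$. For such $x$, and for $v=c'(x)^Tw$ with $w\in\partial h(c(x))$,
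$$
f(y)\geq f(x)+\langle w,c(y)-c(x)\rangle\geq f(x)+\langle v,y-x\rangle-\frac{L\|v\|}{2\nu}\|y-x\|^2.
$$
Add two such inequalities and apply Lemma \ref{transfer}. This shows that Assumption A$(\omega)$ holds with $\omega(s)=\min\{4Ls/\nu,1\}$ and a small $\delta$, so Case II applies.

An instance is $f(x)=\max\{2-\|x\|^2,\|x\|^2\}=1+\big|\|x\|^2-1\big|$ at any unit vector $\bar x$. The minimizers of each envelope form the unit sphere, so for $n\geq2$ no envelope is convex near $\bar x$. Another instance is $f(x,y)=h_0(x)+\big|\|y\|^2-1\big|$ on $\R^2\times\R^2$. Here $h_0$ is the convex function of \cite{BDLM} that violates the Kurdyka--{\L}ojasiewicz inequality, modified outside a large ball so as to be Lipschitz. For this $f$, both that inequality and the local convexity of the envelope fail, yet Theorem \ref{maintheorem} applies at every minimizer.
\end{example}

The energy estimate also gives the complexity of the method.

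\begin{theorem}\label{complexity}
Under the hypotheses of Theorem \ref{maintheorem}, for every $T\geq1$,
$$
\min_{1\leq k\leq T}\operatorname{dist}(0,\partial f(x^k))\leq\frac{2\|x^0-\bar x\|}{t_T}.
$$
If $\lambda_k\geq\bar\lambda>0$ and $\|x^{k+1}-x^k\|>\epsilon$ for $k=0,\dots,T-1$, then
$$
T<\frac{2\|x^0-\bar x\|}{\rho\bar\lambda}\,\epsilon^{-1}.
$$
\end{theorem}

\begin{proof}
Since $\sum_{k<T}\lambda_kt_{k+1}\geq t_T^2/2$, inequality \eqref{energy} gives $\min_{k<T}s_k\leq2D_0/t_T$. This proves the first bound. For the second, note that $s_k>\rho\epsilon$ for $k<T$ and that $t_T\geq\bar\lambda T$.
\end{proof}

\section{Sharpness of the conditions on the modulus}\label{section5}

A \emph{proximal sequence} of a $\rho$-weakly convex function is a sequence $x^{k+1}=P_{\lambda_k}f(x^k)$ with $0<\lambda_k<1/\rho$ and $\sum_k\lambda_k=\infty$.

\begin{definition}
A modulus $\omega$ is \emph{admissible in $H$} if, whenever a weakly convex function on $H$ satisfies Assumption A$(\omega)$ at a stationary point $\bar x$, all its proximal sequences that start in some neighborhood of $\bar x$ converge weakly to local minimizers.
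\end{definition}

Given $\omega$, put $\omega_0:=\min\{\omega/4,1\}$. Our counterexamples are $C^2$ functions such that
\begin{equation}\label{hessian}
\nabla^2f(x)\succeq-\omega_0(\|\nabla f(x)\|)\,I\quad\mbox{for all }x.
\end{equation}
Such a function is $1$-weakly convex. By Lemma \ref{transfer}, it satisfies Assumption A$(\omega)$ at every stationary point, with $\gamma=1/2$ and any $\delta$. Its proximal sequences satisfy $\lambda_k<1$ and
\begin{equation}\label{implicit}
x^k=x^{k+1}+\lambda_k\nabla f(x^{k+1}).
\end{equation}
In each construction, a single function works for all choices of $\{\lambda_k\}$.

\begin{proposition}\label{plane}
If $\omega$ violates \eqref{L}, there is a coercive function $f\in C^2(\R^2)$ satisfying \eqref{hessian} whose set of minimizers is the closed unit disc. Every proximal sequence that starts outside the disc has the whole unit circle as its set of cluster points.
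\end{proposition}

\begin{proof}
\emph{Construction.} Let $(u,\vartheta)$ be polar coordinates, and put $I_j=[1+4^{-j},1+2\cdot4^{-j}]$ for $j\geq1$. Choose a smooth $\chi_j\geq0$, supported in the interior of $I_j$, with $|\chi_j'|\leq1/2$, that equals a constant $a_j>0$ on some nondegenerate interval. Choose $N_j>\max\{1,30/a_j\}$ so large that this interval contains an interval $I_j'=[c_j,c_j+30/N_j]$. On the annulus $A_j=\{u\in I_j\}$, let
$$
g_j:=u+\chi_j(u)\cos(N_ju-\vartheta).
$$
If $\partial_\vartheta g_j=0$, then $\chi_j(u)\sin(N_ju-\vartheta)=0$, and so $\partial_ug_j\geq1/2$. Hence $g_j$ has no critical points. By compactness, there is $M_j\geq1$ such that $M_j^{-1}\leq\|\nabla g_j\|\leq M_j$ and $\|\nabla^2g_j\|\leq M_j$ on $A_j$.

Since $\limsup_{s\downarrow0}\omega_0(s)/s=\infty$, we can put $\varepsilon_0=1$ and choose $\varepsilon_j>0$ successively so that
\begin{equation}\label{epsilon}
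\varepsilon_jM_j\leq\min\Big\{\omega_0(\varepsilon_j/M_j),\ \varepsilon_{j-1},\ 8^{-j},\ \frac1{10N_j}\Big\}.
\end{equation}
Let $h$ be a convex function that vanishes on $[0,1]$ and is smooth on $(1,\infty)$, with $h'=\varepsilon_j$ on $I_j$ and $h'=\varepsilon_1$ to the right of $I_1$. The gap between $I_{j+1}$ and $I_j$ has length $4^{-j}/2$, so we can arrange that $h''\leq4^{j+1}\varepsilon_j$ there. Define
$$
f:=h(u)+\sum_{j\geq1}\varepsilon_j\chi_j(u)\cos(N_ju-\vartheta).
$$
On $A_j$, the function $f-\varepsilon_jg_j$ is constant. By \eqref{epsilon}, $f$ and its derivatives up to order two tend to zero as $u\downarrow1$, so $f$ is $C^2$. On $A_j$, condition \eqref{hessian} follows from \eqref{epsilon}. Elsewhere, the Hessian of $f$ is that of the convex function $h(\|\cdot\|)$. The function $f$ is coercive, vanishes on the disc, and has no critical point outside it. Its minimizers are therefore the points of the disc.

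\emph{Proximal sequences.} Let $x^0$ lie outside the disc, and put $u_k=\|x^k\|$. By \eqref{implicit}, $u_k>1$ for all $k$. By \eqref{descent}, the sequence is bounded and $\sum_k\lambda_k\|\nabla f(x^{k+1})\|^2<\infty$. So it has a critical cluster point. It follows that $f(x^k)\downarrow0$ and $u_k\to1$. Moreover, \eqref{implicit} and \eqref{epsilon} give
\begin{equation}\label{short}
u_{k+1}\leq\max I_j\quad\Longrightarrow\quad\|x^{k+1}-x^k\|\leq\varepsilon_jM_j\leq\frac1{10N_j}.
\end{equation}
Choose real arguments $\vartheta_k$ of $x^k$ with $|\vartheta_{k+1}-\vartheta_k|\leq\frac\pi2\|x^{k+1}-x^k\|$.

Suppose that some point of the circle is not a cluster point. The angular steps tend to zero, so from some index $k_0$ on, $\vartheta_k$ stays in an interval of length $2\pi$. Take $j$ so large that $u_k>\max I_j$ for $k\leq k_0$. Let $q+1$ be the first index with $u_{q+1}<c_j$, and let $p-1$ be the last earlier index with $u_{p-1}>\max I_j'$. Then $p>k_0$. By \eqref{short}, we have $p<q$, $u_k\in I_j'$ for $p\leq k\leq q$, and $u_p-u_q\geq29/N_j$.

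Between the indices $p$ and $q$, the phase $\phi_k=N_ju_k-\vartheta_k$ thus decreases by at least $29-2\pi>6\pi$, in steps of size less than $1$. So there are $p\leq k<l\leq q$ with $\cos\phi_k\leq-1/2$ and $\cos\phi_l\geq1/2$. But then
$$
f(x^l)-f(x^k)\geq\varepsilon_j(a_j-30/N_j)>0,
$$
which contradicts \eqref{descent}.
\end{proof}

The next function is a perturbation of a convex quadratic whose minimizers form a line. As each transversal coordinate decays, it pushes the iterates slightly along the line. When \eqref{D} fails, these pushes can have an infinite sum.

\begin{proposition}\label{hilbert}
If $\omega$ violates \eqref{D}, there is a nonnegative $C^2$ function on $\R\times\ell^2$ that has a bounded Hessian, satisfies \eqref{hessian}, and vanishes exactly on $\R\times\{0\}$. There are points arbitrarily close to $0$ from which every proximal sequence of this function is unbounded.
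\end{proposition}

\begin{proof}
\emph{A model in two variables.} Fix a smooth $\chi\geq0$, supported in $(2,5)$ and equal to a constant $\eta>0$ on $[3,4]$, with $|\chi|,|\chi'|,|\chi''|\leq1/4$. Put
$$
G(p,q):=\frac{p^2}2-\chi(p)\arctan q.
$$
For $p\notin(2,5)$ this is $p^2/2$. For all $p\neq0$ we have $G>0$ and $1/2\leq G_p/p\leq2$. Also, $G_q=-\chi(p)/(1+q^2)\leq0$. The second derivatives are bounded, with $G_{pp}\geq1/2$ and $|G_{pq}|,|G_{qq}|\leq1/4$. Therefore, for all real $\xi$ and $\zeta$,
\begin{equation}\label{model}
G_{pp}\xi^2+2G_{pq}\xi\zeta+G_{qq}\zeta^2\geq\frac{\xi^2}2-\frac{|\xi\zeta|}2-\frac{\zeta^2}4\geq-\zeta^2,
\end{equation}
and the left side is nonnegative when $p\notin(2,5)$.

\emph{Choice of the parameters.} For $j\geq0$, let
$$
w_j:=\omega_0(2^{-j})-\omega_0(2^{-j-1}),\qquad a_j:=\min\{1,2^jw_j\}.
$$
We claim that $\sum_ja_j^2=\infty$. Otherwise $(2^jw_j)_j$ is square summable. Since $2^j\omega_0(2^{-j})=\sum_{i\geq0}2^{-i}\,2^{j+i}w_{j+i}$, Minkowski's inequality shows that $(2^j\omega_0(2^{-j}))_j$ is square summable too. As $\omega_0$ is nondecreasing and equals $\omega/4$ near $0$, this implies \eqref{D}, a contradiction. The series $\sum_j a_j^2$ still diverges when restricted to $\mathcal J:=\{j:a_j^2\geq2^{-j}\}$.

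For $M=1,2,\dots$ in turn, divide $[0,M]$ into $M^4$ intervals of length $M^{-3}$ and list them from left to right. This gives a single sequence of intervals $[c_m,c_m+b_m]$, $m\geq1$, with $b_m\leq1$ and $\sum_mb_m^2=\sum_MM^{-2}<\infty$.

Let $\Gamma=10/\eta$. We choose disjoint finite sets $J_m\subset\mathcal J$, and for $j\in J_m$ we put
$$
l_j:=a_jb_m^2,\qquad\mu_j:=2^{-j}/l_j\leq2^{-j/2}b_m^{-2}.
$$
The sets are chosen so that
\begin{equation}\label{blocks}
\Gamma b_m^2\leq\sum_{j\in J_m}l_j^2\leq(\Gamma+1)b_m^2,\qquad
\sum_{j\in J_1}\mu_j\leq\frac1{100},\qquad
\sum_{j\in J_{m+1}}\mu_j\leq\frac1{100}\min_{j\in J_m}\mu_j.
\end{equation}
To do this, start $J_m$ at an index so large that the condition on the $\mu_j$ is guaranteed. Then add consecutive elements of $\mathcal J$ until $\sum l_j^2$ reaches $\Gamma b_m^2$. This happens because $\sum_{\mathcal J}a_j^2=\infty$, and the last term added is at most $b_m^2$.

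\emph{The function.} Let $J=\bigcup_mJ_m$. For $(u,y)\in\R\times\ell^2(J)$, define
\begin{equation}\label{function}
f(u,y):=\sum_{m\geq1}\ \sum_{j\in J_m}\mu_jl_j^2\,G\Big(\frac{y_j}{l_j},\frac{u-c_m}{b_m}\Big).
\end{equation}
Each term vanishes at the origin together with its gradient. Since $l_j\leq b_m$, the Hessian of the $j$th term is bounded by a fixed multiple of $\mu_j$, and $\sum_j\mu_j<\infty$ by \eqref{blocks}. Hence $f$ is $C^2$ with a bounded Hessian. It is nonnegative and vanishes exactly when $y=0$.

The Hessian of the $j$th term is positive semidefinite unless $y_j/l_j\in(2,5)$. In that case $\|\nabla f\|\geq\partial f/\partial y_j=2^{-j}G_p\geq2^{-j}$. By \eqref{model}, this Hessian is then bounded below by
$$
-\mu_jl_j^2b_m^{-2}\,I=-2^{-j}a_jI\succeq-w_jI.
$$
The sum of the $w_j$ over all $j\geq0$ with $2^{-j}\leq\|\nabla f\|$ telescopes and is at most $\omega_0(\|\nabla f\|)$. This proves \eqref{hessian}.

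\emph{The transversal coordinates.} Fix $m_0$. Let $u^0=0$, let $y_j^0=10\,l_j$ for $j\in\bigcup_{m\geq m_0}J_m$, and let $y_j^0=0$ otherwise. By \eqref{blocks}, the point $x^0=(u^0,y^0)$ tends to $0$ as $m_0\to\infty$. Let $x^k=(u^k,y^k)$ be any proximal sequence starting at $x^0$. Write $p_j^k=y_j^k/l_j$ and $q_m^k=(u^k-c_m)/b_m$. Then \eqref{implicit} becomes
\begin{align}
p_j^k-p_j^{k+1}&=\lambda_k\mu_j\,G_p(p_j^{k+1},q_m^{k+1}),\quad j\in J_m,\label{peq}\\
u^{k+1}-u^k&=\lambda_k\sum_m\sum_{j\in J_m}\frac{\mu_jl_j^2}{b_m}\,\frac{\chi(p_j^{k+1})}{1+(q_m^{k+1})^2}.\label{ueq}
\end{align}
Let $j\in J_m$ with $m\geq m_0$. By \eqref{peq}, all the $p_j^k$ are positive and $1+\lambda_k\mu_j/2\leq p_j^k/p_j^{k+1}\leq1+2\lambda_k\mu_j$. Hence
$$
10\exp(-2\mu_jt_k)\leq p_j^k\leq\frac{10}{1+\mu_jt_k/2}.
$$
So $p_j^k$ decreases from $10$ to $0$, in steps of size at most $20\mu_j\leq1/5$. The set $T_j:=\{k:p_j^{k+1}\in[3,4]\}$ is therefore finite and nonempty, and $2/5\leq\mu_jt_{k+1}\leq5$ for $k\in T_j$. By \eqref{blocks}, every element of $\bigcup_{j\in J_m}T_j$ is smaller than every element of $\bigcup_{j\in J_{m+1}}T_j$.

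The steps $k\in T_j$ decrease $p_j$ by at least $4/5$ in total. Each of them decreases it by $\lambda_k\mu_jp_j^{k+1}\leq4\lambda_k\mu_j$, because $\chi'=0$ on $[3,4]$. Consequently,
\begin{equation}\label{time}
\mu_j\sum_{k\in T_j}\lambda_k\geq\frac15.
\end{equation}

\emph{The drift.} All the terms in \eqref{ueq} are nonnegative, so $u^k$ is nondecreasing. For $m\geq m_0$, let $k_m^-$ and $k_m^+$ be the least and the greatest element of $\bigcup_{j\in J_m}T_j$. We claim that
\begin{equation}\label{push}
u^{k_m^-}\geq c_m\quad\Longrightarrow\quad u^{k_m^++1}\geq c_m+b_m.
\end{equation}
If this implication failed, we would have $q_m^{k+1}\in[0,1]$ for $k_m^-\leq k\leq k_m^+$. Then \eqref{ueq}, \eqref{time} and \eqref{blocks} would give
$$
u^{k_m^++1}-u^{k_m^-}\geq\sum_{j\in J_m}\frac{l_j^2}{b_m}\cdot\frac\eta2\cdot\frac15\geq\frac{\eta\Gamma}{10}\,b_m=b_m,
$$
a contradiction. Now take $M$ so large that all the intervals dividing $[0,M]$ have indices $m\geq m_0$. The first of them has $c_m=0$. Since $u^k\geq0$ and $k_m^++1\leq k_{m+1}^-$, we can apply \eqref{push} to these intervals one after another. We conclude that $u^k\geq M$ for large $k$. Thus $u^k\to\infty$.
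\end{proof}

\begin{remark}\label{uniform}
Keep in \eqref{function} only the finitely many terms that belong to the subdivision of one interval $[0,M]$. This gives a function on some $\R^n$ that satisfies Assumption A$(\omega)$ at $0$ with $\rho=1$, $\gamma=1/2$ and $\delta=1$. The same proof provides a point of norm at most $10\sqrt{\Gamma+1}/M$ from which every proximal sequence reaches norm at least $M$. So, if \eqref{D} fails, no initial radius depending only on $\rho,\gamma,\delta$ and $\omega$ keeps the iterates in $B[\bar x,\delta]$ in all finite dimensions. If \eqref{D} holds, Theorem \ref{maintheorem} provides such a radius.
\end{remark}

On the real line, the question reduces to Osgood's uniqueness criterion for differential equations. We use the convention $1/0=\infty$.

\begin{proposition}\label{line}
A modulus $\omega$ is admissible in $\R$ if and only if $\int_0^1ds/\omega(s)=\infty$.
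\end{proposition}

\begin{proof}
Suppose that the integral is finite. The inverse $g$ of $s\mapsto\int_0^sdt/\omega_0(t)$ is defined on $[0,\infty)$, is positive on $(0,\infty)$, and satisfies $g'=\omega_0(g)$. So $f(x)=-\int_0^{|x|}g(t)\,dt$ is $C^2$, satisfies \eqref{hessian}, and is stationary at $0$. For $x^0>0$, the iterates are positive by \eqref{implicit} and the monotonicity of the proximal operator. Then \eqref{implicit} gives $x^k\geq x^0+t_kg(x^0)\to\infty$.

Suppose now that the integral is infinite and that Assumption A$(\omega)$ holds. Put $U=B(\bar x,\delta)$ and $e=e_\gamma f$, so that $e''\geq-\omega(|e'|)$ almost everywhere in $U$. Let $a\in U$ be a zero of $e'$. We claim that, within $U$, we have $e'\geq0$ to the right of $a$. If $e'(b)<0$ for some $b>a$, let $a'$ be the last zero of $e'$ in $[a,b]$. On $(a',b]$, the function $g=-e'$ is positive and satisfies $g'\leq\omega(g)$ almost everywhere. Hence $\int_0^{g(b)}ds/(\omega(s)+\varepsilon)\leq b-a'$ for every $\varepsilon>0$, which is impossible. By symmetry, $e'\leq0$ to the left of $a$. Thus every stationary point in $U$ minimizes $e$ on $U$. Since $f\geq e$, with equality at stationary points, it also minimizes $f$ on $U$.

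Let $\bar x\leq x^k\leq\bar x+\delta/5$. Monotonicity of the proximal operator gives $x^{k+1}\geq\bar x$. The first part of the proof of Lemma \ref{mainlemma}(ii), with $\delta/2$ in place of $r$, gives $x^{k+1}\in U$. Put $v^k=(x^k-x^{k+1})/\lambda_k$ and $z^k=x^{k+1}+\gamma v^k$, so that $P_\gamma f(z^k)=x^{k+1}$ and $e'(z^k)=v^k$. If $v^k<0$, then $x^{k+1}>\bar x$, and hence $\bar x<z^k<x^{k+1}$. This contradicts the claim. Therefore $\bar x\leq x^{k+1}\leq x^k$.

A proximal sequence starting in $[\bar x,\bar x+\delta/5]$ thus decreases to some $x^*\in U$. Since $\sum_k\lambda_kv^k<\infty$, a subsequence of $\{v^k\}$ tends to $0$, and so $P_\gamma f(x^*)=x^*$. Hence $x^*$ is stationary and minimizes $f$ on $U$. Starting points to the left of $\bar x$ are treated symmetrically.
\end{proof}

Together, these results give the classification announced in the introduction.

\begin{theorem}\label{classification}
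Let $\omega$ be a modulus.
\begin{description}
\item[\rm(i)] If $\dim H=1$, then $\omega$ is admissible in $H$ if and only if $\int_0^1ds/\omega(s)=\infty$.
\item[\rm(ii)] If $2\leq\dim H<\infty$, then $\omega$ is admissible in $H$ if and only if $\omega(s)=O(s)$ as $s\downarrow0$.
\item[\rm(iii)] If $\dim H=\infty$, then $\omega$ is admissible in $H$ if and only if $\int_0^1\omega(s)^2s^{-3}\,ds<\infty$.
\end{description}
\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{line}. Since $\omega$ is bounded, the condition in (ii) is \eqref{L}. Sufficiency in (ii) and (iii) is Theorem \ref{maintheorem}. For necessity, identify $\R^2$ or $\R\times\ell^2$ with a closed subspace of $H$. Compose the function of Proposition \ref{plane} or Proposition \ref{hilbert}, respectively, with the orthogonal projection onto this subspace. This preserves \eqref{hessian} and the proximal sequences that start in the subspace. Take for $\bar x$ a point of the unit circle in the first case, and the origin in the second.
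\end{proof}

\section{Conclusions}\label{section6}

Local convexity of the Moreau envelope can be replaced by a lower bound on its curvature that vanishes with its gradient, and we have determined, in every dimension, how fast this bound must vanish. In $\R^n$ with $n\geq2$, a linear bound is both necessary and sufficient. Stability uniformly in the dimension, and weak convergence in Hilbert space, hold exactly under the square Dini condition. In both situations the method keeps the orders of convergence of the convex case.

Two questions are left open. The radius in Case II decreases rapidly with $n$. Remark \ref{uniform} shows that it must tend to zero when \eqref{D} fails, but we do not know its true order. Also, our iterates, like those of \cite{Source}, are exact proximal points, and we have not determined which errors in the subproblems leave the three thresholds unchanged.

\begin{thebibliography}{99}\small

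\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{AttouchBolte} H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program. 116 (2009), 5--16.

\bibitem{Baillon} J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal. 28 (1978), 369--376.

\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. 362 (2010), 3319--3363.

\bibitem{BLY} J. M. M. Brito, F. Lara, J. Yuan, Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm, arXiv:2611.23997, 2026.

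\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015), 1211--1239.

\bibitem{DDD} A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, arXiv:1802.09637, 2018.

\bibitem{DMT} M. Degiovanni, A. Marino, M. Tosques, General properties of $(p,q)$-convex functions and $(p,q)$-monotone operators, Ricerche Mat. 32 (1983), 285--319.

\bibitem{DP} D. Drusvyatskiy, C. Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, Math. Program. 178 (2019), 503--558.

\bibitem{Ekeland} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324--353.

\bibitem{Guler} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403--419.

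\bibitem{IPS} A. N. Iusem, T. Pennanen, B. F. Svaiter, Inexact variants of the proximal point algorithm without monotonicity, SIAM J. Optim. 13 (2003), 1080--1097.

\bibitem{KhademiLara} A. Khademi, F. Lara, Weakly quasar-convex optimization, arXiv:2610.10927, 2026.

\bibitem{KMP} P. D. Khanh, B. S. Mordukhovich, V. T. Phat, Variational convexity of functions and variational sufficiency in optimization, arXiv:2208.14399, 2022.

\bibitem{KMPT} P. D. Khanh, B. S. Mordukhovich, V. T. Phat, D. B. Tran, Inexact proximal methods for weakly convex functions, arXiv:2307.15596, 2023.

\bibitem{ManselliPucci} P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991), 211--227.

\bibitem{MarcellinThibault} S. Marcellin, L. Thibault, Evolution problems associated with primal lower nice functions, J. Convex Anal. 13 (2006), 385--421.

\bibitem{Martinet} B. Martinet, R\'egularisation d'in\'equations variationnelles par approximations successives, Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle 4 (1970), 154--158.

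\bibitem{Pennanen} T. Pennanen, Local convergence of the proximal point algorithm and multiplier methods without monotonicity, Math. Oper. Res. 27 (2002), 170--191.

\bibitem{Rockafellar1976} R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.

\bibitem{Rockafellar2019} R. T. Rockafellar, Variational convexity and the local monotonicity of subgradient mappings, Vietnam J. Math. 47 (2019), 547--561.

\bibitem{Rockafellar2021} R. T. Rockafellar, Advances in convergence and scope of the proximal point algorithm, J. Nonlinear Convex Anal. 22 (2021), 2347--2374.

\bibitem{Source} V. L. Sousa Junior, L. V. Meireles, S. C. Lima, G. N. Silva, Local convergence of an inexact proximal algorithm for weakly convex functions, arXiv:2308.02014, 2023.

\end{thebibliography}

\end{document}
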